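# Stochastic Hypergradients without Solving the Lower-Level Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for bilevel optimization build the hypergradient from approximate solutions of two subproblems, the lower-level problem and a linear system. With $d$ lower-level parameters and noise in every direction, each subproblem needs order $d$ samples to be solved even roughly. We show that the hypergradient is cheaper than either of them. For analytic maps that are contractions in expectation, with $m\le d$ hyperparameters, the number of samples necessary and sufficient for root mean square error $\varepsilon$ is
$$m/\varepsilon^{2}+m^{\gamma}d^{1-\gamma},\qquad \gamma=\Theta\big(1/\log(1/\varepsilon)\big),$$
up to powers of $\log(1/\varepsilon)$. The upper bound is attained by running stochastic implicit differentiation on strongly damped problems and extrapolating the results. The method is black-box, makes one pass and uses linear memory. Consequently, at any fixed small accuracy, a stationary point of the bilevel problem can be found from $o(d)$ samples exactly when $m=o(d)$. Without analyticity, order $d$ samples can be necessary even for one hyperparameter and infinitely differentiable maps.

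## 1 Introduction

We consider the bilevel problem
$$\min_{\lambda\in\Lambda} f(\lambda):=E(w(\lambda),\lambda)\quad\text{subject to}\quad w(\lambda)=\Phi(w(\lambda),\lambda),\tag{1}$$
where $\Lambda\subseteq\mathbb R^m$, the map $\Phi(\cdot,\lambda)$ is a contraction of $\mathbb R^d$, and $\Phi$ and $E$ are known through random samples. In hyperparameter optimization, finding $w(\lambda)$ is training and minimizing $f$ is tuning. Typically $m$ is much smaller than $d$.

Approximate implicit differentiation (Pedregosa, 2016) computes the hypergradient $\nabla f(\lambda)$ by solving the lower-level problem and then a linear system. Grazzi et al. (2021) introduced a stochastic version, SID, and bounded its mean square error in terms of the errors of two arbitrary solvers for these subproblems. If the noise has size one in every direction, as with standardized features, the worst-case mean square error of any solver using $n$ samples is at least of order $\min\{1,d/n\}$. A guarantee of this kind therefore requires order $d/\varepsilon^2$ samples for accuracy $\varepsilon$, and says nothing when $n\ll d$.

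We ask whether this cost is intrinsic, that is, whether one must be able to train a model in order to tune it. Our contributions are the following.

- We give an estimator, XSID, that reaches accuracy $\varepsilon$ with about $m/\varepsilon^2+m^\gamma d^{1-\gamma}$ samples, where $\gamma\asymp1/\log(1/\varepsilon)$. It uses the oracle of SID and no structure beyond analyticity; see Theorem 3.4.
- We prove a lower bound of the same form. It holds for affine maps and for estimators with complete access to the samples. We also show that analyticity cannot be relaxed to any larger Gevrey class; see Theorems 4.1 and 4.3.
- We deduce that the whole bilevel problem can be solved to stationarity with polynomially fewer samples than a single lower-level problem requires; see Theorem 5.1.

Proofs not given in the main text are in the supplementary material.

**Related Work.** Stochastic bilevel methods such as those of Ghadimi and Wang (2018), Arbel and Mairal (2022) and Grazzi et al. (2023) compute or track $w(\lambda)$. Their bounds grow at least linearly with the total variance of the oracle, which is of order $d$ here. Recent lower bounds (Chen et al., 2026; Pan and Yang, 2026) concern accuracy and conditioning at a fixed total variance.

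In statistics, smooth functionals are known to be easier to estimate than the underlying parameter (Nemirovski, 2000). For a $C^s$ functional of a Gaussian mean, Koltchinskii and Zhilova (2021) found the minimax risk $\min\{1,1/n+(d/n)^s\}$. Lin et al. (2024) analyze the jackknife for estimating equations, and Chang and Kuchibhotla (2026) study higher-order debiasing. These results give gains at sample sizes above the dimension.

The closest work is that of Kong and Valiant (2018), which extends Dicker (2014). They estimate the noise variance of a well-conditioned linear model from about $d^{1-1/\log(1/\varepsilon)}$ samples, and prove a matching lower bound. They also treat a logistic model with Gaussian features, and leave more general models and losses open. For $m=1$ our exponent has the form that they discovered. Their estimator relies on an explicit formula for the target in terms of a covariance matrix, which a nonlinear fixed point does not have.

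Several of our tools are classical. Extrapolation in the sample size is the generalized jackknife (Schucany et al., 1971). It is related to extrapolation in the noise level (Cook and Stefanski, 1994) and in the step size (Dieuleveut et al., 2020). Continuing analytically from an easy instance to a hard one is the idea of Barvinok's (2016) interpolation method, and we use a Blaschke product formula as in Osipenko (1976).

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a linear or multilinear map. For a random vector, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $\mathbb V[X]=\mathbb E|X-\mathbb EX|^2$. Partial Jacobians in $w$ and $\lambda$ are $\partial_1$ and $\partial_2$, and $\partial^l$ is the $l$-th derivative in $w$. We omit $\lambda$ when it is fixed. Unless stated otherwise, $c,C,C_1,\dots$ are positive constants that depend only on the parameters $q$ and $B$ below. Throughout, $1\le m\le d$.

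| Symbol | Description |
|---|---|
| $\Psi=(\Phi,E)$ | Fixed-point map and objective, with values in $\mathbb R^{d+1}$ |
| $J_1,\ J_2$ | The Jacobians $\partial_1\Psi$ and $\partial_2\Psi$ |
| $\hat\Psi,\ \hat J_1,\ \hat J_2$ | Their one-sample estimates |
| $q,\ B$ | Contraction constant and regularity constant |
| $a,\ b,\ k$ | Damping factor, batch size, number of iterations |
| $L$ | $\log(1/\varepsilon)$ |

## 2 Extrapolated Hypergradient Approximation

Fix $q\in(0,1)$, $B\ge4$ and $\lambda\in\Lambda$.

**Assumption A.** The map $\Psi$ is continuously differentiable, and $J_1,J_2$ are $C^\infty$ in $w$. For every $w\in\mathbb R^d$:

(i) $\|\partial_1\Phi(w)\|\le q$.

(ii) $|\Phi(0)|\le B$, $\ \|J_1(w)\|\le B$ and $\|J_2(w)\|\le B(1+|w|)$.

(iii) $\|\partial^lJ_i(w)\|\le l!\,B^{l+1}$ for $i=1,2$ and every $l\ge1$.

Item (iii) expresses analyticity. Under Assumption A the hypergradient is
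$$\nabla f(\lambda)=J_2(w(\lambda))^\top\big(v(w(\lambda)),1\big),\qquad v(w):=(I-\partial_1\Phi(w)^\top)^{-1}\nabla_1E(w).\tag{2}$$

**Assumption B.** The sample map $\hat\Psi(w,\lambda,\zeta)=(\hat\Phi,\hat E)$ is measurable, differentiable in $(w,\lambda)$ and $C^\infty$ in $w$. The map and these derivatives are unbiased estimates of $\Psi$ and its derivatives. For all $w$, $p\ge2$, $l\ge0$ and unit vectors $e,u_0,\dots,u_l$:

(i) $\|\langle e,\hat\Phi(0,\zeta)\rangle\|_p\le(Bp)^2$.

(ii) $\|\langle e,\partial^l\hat J_1(w,\zeta)[u_1,\dots,u_l]\,u_0\rangle\|_p\le(Bp(l+1))^{2(l+1)}$.

(iii) $\|\langle e,\hat J_2(w,\zeta)u_0\rangle\|_2\le B(1+|w|)$.

Only one-dimensional marginals are bounded. The total variance can be of order $d$, and a single sample map can be far from a contraction.

**Remark 2.1.** The following problems satisfy both assumptions with constants independent of $d$ and $m$.

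- *Equilibrium models.* Take $\hat\Phi=\tanh(Mw+U\lambda+x)$, where $\|M\|\le q$, $\|U\|\le1$, $|\lambda|\le1$, and $x$ has independent symmetric coordinates. The objective can be any function obeying the bounds above.
- *Regularized risk minimization.* Take a linear predictor with sub-Gaussian features and one ridge weight per group of features, with weights in a fixed compact subset of $(0,\infty)$. Let $\hat\Phi$ be a stochastic gradient step with a suitable constant step size, and let $\hat E$ be the validation loss. The loss $\psi$ can be any convex Lipschitz function convolved with a Gaussian. Indeed, $|\psi^{(l)}|$ and the $l$-th moments of the marginals then both grow like $\sqrt{l!}$ times an exponential.

The logistic loss itself need not satisfy A(iii). Gaussian smoothing of width $\sigma$ changes $\Phi$ and $J_1$ uniformly by $O(\sigma^2)$, and hence changes (2) by $O(\sigma^2)$. Our upper bound therefore extends to it with a smaller exponent $\gamma(\varepsilon)>0$.

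The building block is mini-batch SID applied to the damped map $a\Phi$. Each bar below denotes an average over a fresh batch of $b$ samples.

> **Algorithm 1: damped SID, with parameters $(a,b,k)$**
>
> 1. Set $w_0=0$ and $w_{t+1}=a\,\bar\Phi_t(w_t)$ for $0\le t<k$.
> 2. Set $v_0=0$ and $v_{t+1}=a\,\bar J_{1,t}(w_k)^\top(v_t,1)$ for $0\le t<k$.
> 3. Return $\hat h(a,b)=\bar J_2(w_k)^\top(v_k,1)$.

Let $h_k(a)$ be the output when every average is replaced by its expectation. Then $h_k(1)\to\nabla f(\lambda)$ as $k\to\infty$.

The noise of a batch has norm about $\sqrt{d/b}$, and damping multiplies it by $a$. Hence $b\approx a^2d$ samples keep the iteration stable. For small $a$ the iterates do not approximate $w(\lambda)$. Nevertheless, each coordinate of the output has variance about $1/b$, the bias is nearly a polynomial in $1/b$, and $h_k$ is analytic. We can therefore extrapolate first to $b=\infty$ and then to $a=1$.

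> **Algorithm 2: extrapolated SID (XSID)**
>
> 1. Take batch sizes and weights $(b_i,\omega_i)$ from Lemma 3.1.
> 2. Take damping factors and weights $(a_j,\mu_j)$ from Theorem 3.3, or the single pair $(1,1)$.
> 3. Using independent runs of Algorithm 1, return $\hat\nabla f(\lambda)=\sum_{i,j}\mu_j\,\omega_i\,\hat h(a_j,b_i)$.

The weights are the same for all problems with given $q,B,d,m$. Each sample is used once, for one evaluation of $\hat\Phi$ or one vector-Jacobian product. Apart from the weights, the memory is $O(d+m)$.

## 3 Mean Square Error Bound for XSID

Assumptions A and B hold throughout this section. For an integer $s\ge2$, set
$$\beta=\max\Big\{\frac{10}{1-q},\ \big(4Bs(s+1)\big)^2\Big\},\qquad \varrho(a,b)=4a\beta^8\sqrt{sd/b}.\tag{3}$$
The first two results control the bias and the variance of one run.

**Theorem 3.1.** *Let $a\in(0,1]$, $k\ge1$, and let $u\in\mathbb R^m$ be a unit vector. There is a polynomial $\pi$ of degree at most $s$, with $\pi(0)=\langle u,h_k(a)\rangle$, such that for every $b$ with $\varrho(a,b)\le1$,*
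$$\big|\mathbb E\langle u,\hat h(a,b)\rangle-\pi(1/b)\big|\le\beta^6\varrho(a,b)^s .$$

**Theorem 3.2.** *Under the same conditions, $\mathbb V[\langle u,\hat h(a,b)\rangle]\le2k\beta^{60}/b$.*

The polynomial part of the bias can be removed with bounded weights.

**Lemma 3.1.** *Let $R=8s^2$, let $b\ge R$ be an integer, and let $b_i=\lceil Rb/i\rceil$ for $1\le i\le R$. There are weights with $\sum_i|\omega_i|\le2$ such that $\sum_i\omega_i\pi(1/b_i)=\pi(0)$ for every polynomial $\pi$ of degree at most $s$.*

The next result recovers the hypergradient from arbitrarily strongly damped problems.

**Theorem 3.3.** *There are $r\in(0,1)$ and $C_1\ge1$, depending only on $q$ and $B$, with the following property. For every $a_0\in(0,1]$ and $K\ge1$ there are $a_1,\dots,a_K\in(0,a_0]$ and real weights $\mu_j$, depending only on $q,B,a_0,K$, such that for every $k\ge1$,*
$$\sum_j|\mu_j|\le(C_1/a_0)^K,\qquad\Big|\sum_j\mu_jh_k(a_j)-h_k(1)\Big|\le Cr^K .$$
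*Moreover, $|h_k(1)-\nabla f(\lambda)|\le Cq^k$.*

Together these give our main upper bound.

**Theorem 3.4 (Sample complexity of XSID).** *For every $\varepsilon\in(0,1/3]$, XSID with suitable parameters satisfies $\mathbb E|\hat\nabla f(\lambda)-\nabla f(\lambda)|^2\le\varepsilon^2$ and uses at most*
$$C L^{C}\Big(\frac m{\varepsilon^2}+m^{\gamma}d^{1-\gamma}\Big),\qquad\gamma=\frac cL,\tag{4}$$
*samples.*

*Proof.* Choose integers $k,K\in[L,CL]$ so that the two errors in Theorem 3.3 sum to at most $\varepsilon/2$. We use either the weights of that theorem, or the single pair $(1,1)$ with $a_0=1$. In both cases $S:=\sum_j|\mu_j|\le(C_1/a_0)^K$.

Since $\beta$ grows polynomially in $s$, there is an integer $s\in[2K,CL]$ with $2C_1^K\beta^62^{-s}\le\varepsilon/4$. Let
$$b=\Big\lceil\max\big\{8s^2,\ \ 64\beta^{16}s\,a_0d,\ \ 20k\beta^{60}S^2m/\varepsilon^2\big\}\Big\rceil .$$
As $a_j\le a_0$ and $b_i\ge b$, every run has $\varrho(a_j,b_i)\le\sqrt{a_0}/2$. By Theorem 3.1, Lemma 3.1 and $s\ge2K$, the bias in any unit direction is at most
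$$\varepsilon/2+2S\beta^6(\sqrt{a_0}/2)^s\le3\varepsilon/4 .$$
This also bounds the norm of the bias. Summing Theorem 3.2 over the $m$ coordinates and the independent runs gives a variance of at most $8mk\beta^{60}S^2/b\le0.4\,\varepsilon^2$. The mean square error is thus at most $\varepsilon^2$. The number of samples is at most
$$KR^2(2k+1)b\le CL^C\big(a_0d+S^2m/\varepsilon^2\big).\tag{5}$$

Let $\gamma=1/(4K)$, and choose $C_2$ such that $C_1^{2K}\varepsilon^{-2}\le\varepsilon^{-C_2}$. If $d/m\ge\varepsilon^{-4C_2}$, take $a_0=(m/d)^\gamma$. Then
$$S^2m/\varepsilon^2\le m\,\varepsilon^{-C_2}(d/m)^{1/2}\le d\,(m/d)^{1/4}\le a_0d=m^\gamma d^{1-\gamma}.$$
Otherwise take the single pair $(1,1)$. Then (5) is $CL^C(d+m/\varepsilon^2)$, and $d\le e^{C_2}m^\gamma d^{1-\gamma}$ because $K\ge L$. In both cases (4) follows, since $\gamma\ge c/L$ and $m\le d$. ∎

For fixed $\varepsilon$ and $m\le d^{\alpha}$ with $\alpha<1$, the cost (4) is $O(d^{1-\gamma(1-\alpha)})$. For every $\varepsilon$ it is at most $d+m/\varepsilon^2$ up to logarithms, so the dimension never multiplies $1/\varepsilon^2$.

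## 4 Lower Bounds

In this section an estimator is any randomized function of $n$ independent sample maps $\hat\Psi(\cdot,\cdot,\zeta_i)$. It may evaluate and differentiate them as often as it likes. Its error is measured in the worst case over the problems satisfying Assumptions A and B at $\lambda=0$.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le c_0q$, and let $k$ be the largest integer with $q^k>12\varepsilon$. Every estimator of $\nabla f(0)$ with mean square error at most $\varepsilon^2$ needs*
$$n\ge c_0\Big(\frac m{\varepsilon^2}+\frac1k\,m^{1/k}d^{1-1/k}\Big).\tag{6}$$
*This holds even if $\hat\Phi$ is affine and $E$ is a known quadratic function.*

Since $k\asymp L/\log(1/q)$, the bounds (4) and (6) agree up to powers of $L$ and the constant in $\gamma$. The exponent $1/k$ is the reciprocal of the number of iterations that the deterministic fixed-point method takes to reach accuracy of order $\varepsilon$.

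The two subproblems are more expensive.

**Proposition 4.2.** *For $d\ge2$, every estimator of $w(0)$, and every estimator of $v(w(0))$, has worst-case mean square error at least $c\min\{1,d/n\}$.*

No choice of solvers in the bound of Grazzi et al. (2021) can therefore give Theorem 3.4. Our last lower bound shows that an assumption like A(iii) is needed.

**Theorem 4.3.** *Let $\nu\in(0,1]$, and replace $l!$ by $(l!)^{1+\nu}$ in Assumption A(iii). Let $B$ be large enough in terms of $\nu$. There is an absolute constant $c_0>0$ such that, for $m=1$, all large $d$ and $n\le c_0d$, every estimator of $\nabla f(0)$ has worst-case mean square error at least $1/4$.*

## 5 Solving the Bilevel Problem with XSID

Let $\Lambda$ be closed and convex, with projection $P_\Lambda$. Suppose that $\nabla f$ is $L_f$-Lipschitz on $\Lambda$ and that $f(\lambda_0)-\inf_\Lambda f\le\Delta$. We measure stationarity by the gradient mapping
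$$\mathcal G(\lambda)=L_f\big(\lambda-P_\Lambda(\lambda-\nabla f(\lambda)/L_f)\big).$$

**Theorem 5.1.** *Let Assumptions A and B hold at every $\lambda\in\Lambda$ with the same $q$ and $B$, and let $\varepsilon\le1/3$. Projected gradient descent with XSID returns $\hat\lambda$ with $\mathbb E|\mathcal G(\hat\lambda)|^2\le\varepsilon^2$ using at most*
$$CL^C\Big(1+\frac{L_f\Delta}{\varepsilon^2}\Big)\Big(\frac m{\varepsilon^2}+m^\gamma d^{1-\gamma}\Big),\qquad\gamma=\frac cL,$$
*samples in total. Conversely, let $\Lambda$ be the unit ball, $L_f=\Delta=1$ and $\varepsilon\le c_0q$. Then every method with this guarantee obeys (6).*

At a fixed small accuracy, tuning to stationarity thus costs $o(d)$ samples if and only if $m=o(d)$. Training at a single value of $\lambda$ costs $\Omega(d)$ by Proposition 4.2.

## 6 Conclusions and Future Work

We determined the sample complexity of hypergradient estimation for analytic contractions in expectation, up to logarithms of the accuracy and the constant in the exponent. It interpolates geometrically between the number of hyperparameters and the number of parameters, and can be far below the cost of either subproblem.

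These are complexity results, and we make no claim about practical performance. The powers of $L$ are large, and our proof gives a very small constant in $\gamma$ when $B/(1-q)$ is large. The sharp dependence of $\gamma$ on $q$ and $B$ remains open. So does the question of whether reusing samples removes the extra factor $\varepsilon^{-2}$ in Theorem 5.1.

# Supplementary Material

Appendix A contains the proofs. Appendix B states the standard facts that they use.

## A Main Proofs

Theorems 3.1–3.3 all follow from one estimate on Taylor coefficients, a version of Cauchy's method of majorants for random curves.

Set $p=4s$, $\delta=2\sqrt{pd/b}$ and $\eta=\beta^{-8}$, so that $\varrho(a,b)=a\delta/\eta$. Note that $\beta\ge10$ and $q\le1-10/\beta$. Define the noise maps
$$\xi_t=\bar\Phi_t-\Phi,\qquad \Xi_t=(\bar J_{1,t}-J_1)^\top .$$
For a random map $F$, let $M_l(F)$ be the supremum of $\|\partial^lF(w)[u_1,\dots,u_l]\|_p/l!$ over $w$ and unit vectors $u_i$. If $F$ is matrix-valued, we also apply it to a unit vector before taking the norm. Assumptions A and B and Lemma B.1 give, for $l\le s$,
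$$
\begin{aligned}
&M_1(\Phi)\le q,\qquad M_l(\Phi)\le\beta^l,\qquad M_l(\xi_t)\le\delta\beta^l,\qquad M_l(J_2^\top)\le\beta^{l+1} &&(l\ge1),\\
&M_l(J_1^\top)\le\beta^{l+1},\qquad M_l(\Xi_t)\le\delta\beta^{l+1} &&(l\ge0).
\end{aligned}\tag{7}
$$
Integrating the first derivative along the segment from $0$ to $w$ also gives
$$|\Phi(w)|\le\beta+q|w|,\qquad\|\xi_t(w)\|_p\le\delta\beta(1+|w|).\tag{8}$$

For a random smooth curve $x(\tau)$, let $x^{[j]}=x^{(j)}(0)/j!$ and define
$$\mathsf N(x)=\sum_{j=1}^s\|x^{[j]}\|_{p/j},\qquad\mathsf N'(x)=\sum_{j=0}^s\|x^{[j]}\|_{p/(j+1)} .$$
By monotonicity of $L^p$ norms, $\mathsf N(\tau x)\le\|x(0)\|_p+\mathsf N(x)$ and $\mathsf N'(\tau x)\le\mathsf N'(x)$.

**Lemma A.1.** *Let $F$ be a random smooth map independent of the pair of curves $(x,y)$. In the vector-valued and matrix-valued cases respectively,*
$$\mathsf N(F(x))\le\sum_{l=1}^sM_l(F)\,\mathsf N(x)^l,\qquad\mathsf N'(F(x)y)\le\mathsf N'(y)\sum_{l=0}^sM_l(F)\,\mathsf N(x)^l .$$
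*For $(F(x)-F(x(0)))y$, the second bound holds without the term $l=0$.*

*Proof.* By the chain rule,
$$F(x)^{[j]}=\sum_{l=1}^j\frac1{l!}\sum_{\substack{j_1+\dots+j_l=j\\ j_i\ge1}}\partial^lF(x(0))\big[x^{[j_1]},\dots,x^{[j_l]}\big].$$
Condition on $x$ and then apply Hölder's inequality with $\sum_ij_i/p=j/p$. Each term, including its factor $1/l!$, has $L^{p/j}$ norm at most $M_l(F)\prod_i\|x^{[j_i]}\|_{p/j_i}$. Summing gives the first bound. For $F(x)y$, each term has one more factor $y^{[j_0]}$ with $j_0\ge0$, and the reciprocal exponents add up to $(j+1)/p$. Subtracting $F(x(0))y$ removes exactly the terms with $l=0$. ∎

We now perturb Algorithm 1 in the damping, the noise level and the starting point. Let $w_0(\tau)=w+\tau w'$, $v_0=0$, and
$$
\begin{aligned}
w_{t+1}&=(a+\tau a')\,\Phi(w_t)+(z+\tau z')\,\xi_t(w_t), &&0\le t<k',\\
v_{t+1}&=\big[(a+\tau a')\,J_1(w_{k'})^\top+(z+\tau z')\,\Xi_t(w_{k'})\big](v_t,1), &&0\le t<k.
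\end{aligned}\tag{9}
$$
For a unit vector $u\in\mathbb R^m$, put $g(\tau)=\langle u,J_2(w_{k'})^\top(v_k,1)\rangle$. When $w=0$, $z=a$ and $k'=k$, we have $\mathbb Eg(0)=\mathbb E\langle u,\hat h(a,b)\rangle$.

**Lemma A.2.** *Suppose that $|a|\le1$ and that $|a'|$, $|w'|$, $\delta|z|$, $\delta|z'|$ are at most $\eta$. Suppose also that either $w=0$ or $a'=z'=0$. Then, for all $k,k'\ge0$, all $t$ and $0\le j\le s$,*
$$1+\|w_t(0)\|_p\le\beta^2+|w|,\qquad1+\|v_t(0)\|_p\le\beta^2,\qquad\mathbb E|g^{[j]}|\le\beta^6(1+|w|).$$
*If $z=z'=0$, the lemma holds for every $s$ with $\beta_0=\max\{B,10/(1-q)\}$ and $\eta_0=\beta_0^{-8}$ in place of $\beta$ and $\eta$.*

*Proof.* Let $\rho=1-9/\beta$. We have $(1+\eta)(q+2\beta^{-2})+4\eta\beta\le\rho$. By (8),
$$\|w_{t+1}(0)\|_p\le\rho\|w_t(0)\|_p+2\beta .\tag{10}$$
Hence $\|w_t(0)\|_p\le|w|+2\beta^2/9$, which gives the first claim.

Next we show by induction that $X_t:=\mathsf N(w_t)\le\beta^{-4}$. This is true for $t=0$. If it is true for $t$, then Lemma A.1 and (7) give
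$$\mathsf N(\Phi(w_t))\le qX_t+2\beta^2X_t^2\le(q+2\beta^{-2})X_t,\qquad\mathsf N(\xi_t(w_t))\le2\delta\beta X_t .$$
Therefore
$$X_{t+1}\le\rho X_t+|a'|\,\|\Phi(w_t(0))\|_p+|z'|\,\|\xi_t(w_t(0))\|_p .$$
The last two terms vanish unless $w=0$. In that case (8) and the first claim bound their sum by $2\eta\beta^3=2\beta^{-5}$. So $X_{t+1}\le\beta^{-4}$.

Let $Y_t=\mathsf N'(v_t)$. Split $J_1(w_{k'})$ into its value at $\tau=0$ and the remainder. Assumption A(i)–(ii) controls the first part and Lemma A.1 controls the second. This gives
$$\mathsf N'\big(J_1(w_{k'})^\top(v_t,1)\big)\le qY_t+\beta+2\beta^{-2}(Y_t+1).$$
Lemma A.1 also gives $\mathsf N'\big(\Xi_t(w_{k'})(v_t,1)\big)\le2\delta\beta(Y_t+1)$. Hence $Y_{t+1}\le\rho Y_t+2\beta$, and so $1+Y_t\le\beta^2$. This proves the second claim.

Split $J_2(w_{k'})$ in the same way. Using Assumption A(ii), Hölder's inequality with $(j+2)/p\le1$, and Lemma A.1, we get
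$$\mathbb E|g^{[j]}|\le\big(\beta(\beta^2+|w|)+2\beta^{-2}\big)(Y_k+1)\le\beta^6(1+|w|).$$

If $z=z'=0$, only the bounds on $\Phi,J_1,J_2$ were used. By Assumption A these hold with $\beta_0$ for every $l$. ∎

### A.1 Proofs of Section 3

**Proof of Theorem 3.1.** Let $G(z)$ be $g(0)$ in (9) with $w=0$ and $k'=k$, viewed as a function of $z$. Then $G(0)=\langle u,h_k(a)\rangle$ and $\mathbb EG(a)=\mathbb E\langle u,\hat h(a,b)\rangle$.

For $z\in[0,a]$ we have $\delta z\le\eta$. Lemma A.2 with $z'=\eta/\delta$, $a'=0$ and $w'=0$ gives $\mathbb E|G^{(s)}(z)|/s!\le\beta^6(\delta/\eta)^s$. By Taylor's formula with integral remainder,
$$\Big|\mathbb EG(a)-\sum_{j<s}\frac{a^j}{j!}\,\mathbb EG^{(j)}(0)\Big|\le\beta^6(a\delta/\eta)^s=\beta^6\varrho(a,b)^s .$$

It remains to show that the sum is a polynomial in $1/b$. At $z=0$ the trajectory is deterministic and does not depend on $b$. Evaluate every $\xi_t$ and $\Xi_t$, together with their derivatives up to order $s$, along this trajectory, and collect the results in one vector $Z$. Then $Z$ is the average of $b$ independent copies of a centered vector whose law does not depend on $b$ and has all moments.

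By the chain rule and induction along (9), $G^{(j)}(0)$ is a homogeneous polynomial of degree $j$ in $Z$, with deterministic coefficients independent of $b$. The cumulants of $Z$ of order one vanish, and those of order $l\ge2$ are proportional to $b^{1-l}$. By the moment-cumulant formula, for $j\ge1$ the expectation $\mathbb EG^{(j)}(0)$ is a polynomial in $1/b$ of degree less than $j$, with no constant term. ∎

**Proof of Theorem 3.2.** Let $H=\langle u,\hat h(a,b)\rangle$. We reveal the $2k+1$ batches in order. Then $\mathbb V[H]$ is the sum of the second moments of the resulting martingale increments. By Lemma A.2 and $p\ge8$,
$$\mathbb E\big[(1+|w_k|)^2|(v_t,1)|^2\big]\le\beta^8,\qquad\mathbb E(1+|w_t|)^6\le\beta^{12}.\tag{11}$$

*The last batch* contributes at most $\beta^{10}/b$, by Assumption B(iii) and (11).

*The batches of the linear system.* Given $w_k$ and $v_{t+1}$, the conditional mean of $H$ is affine in $v_{t+1}$. Its slope $\chi_t$ depends only on $w_k$ and satisfies $|\chi_t|\le\|J_2(w_k)\|$. The increment is $a\langle\chi_t,\Xi_t(w_k)(v_t,1)\rangle$. By Assumption B(ii) and (11), its second moment is at most $\beta^{12}/b$.

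*The lower-level batches.* Fix $t<k$. Let $U(w)$ be the expected output when the run is restarted from $w_{t+1}=w$. Apply Lemma A.2 with $k'=k-t-1$, $z=a$, $a'=z'=0$ and $|w'|=\eta$. It bounds the first two directional derivatives of the random output with respect to the starting point. Let $\Gamma(w)$ be the expectation of its gradient. Taking expectations in Taylor's formula gives, for all $w$ and $y$,
$$
\begin{aligned}
|\Gamma(w)|&\le\beta^{14}(1+|w|),\\
|U(w+y)-U(w)-\langle\Gamma(w),y\rangle|&\le\beta^{22}(1+|w|+|y|)\,|y|^2 .
\end{aligned}\tag{12}
$$

Now condition on $w_t$ and put $N=1+|w_t|$. We have $w_{t+1}=a\Phi(w_t)+\sum_{i=1}^by_i$, where the vectors $y_i=a(\hat\Phi(w_t,\zeta_i)-\Phi(w_t))/b$ are independent. For every unit vector $e$,
$$\|\langle e,y_i\rangle\|_p\le\frac{2a\beta N}b,\qquad\|y_i\|_p\le\frac{2a\beta N\sqrt d}b\le\frac N{\sqrt b},$$
where the last step uses $a\delta\le\eta$.

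The vector $W_i=w_{t+1}-y_i$ is independent of $y_i$. The conditional form of (10) gives $\|1+|W_i|+|y_i|\|_p\le3N+2\beta\le3\beta N$. In (12), we bound the linear term using this independence and the remainder using Hölder's inequality:
$$\|U(W_i+y_i)-U(W_i)\|_2\le\beta^{14}\cdot3\beta N\cdot\frac{2\beta N}b+\beta^{22}\cdot3\beta N\cdot\frac{N^2}b\le\frac{\beta^{24}N^3}b .$$
By Lemma B.2, the conditional variance of $U(w_{t+1})$ is at most $\beta^{48}N^6/b$. By (11), this batch contributes at most $\beta^{60}/b$.

The total is at most $(\beta^{10}+k\beta^{12}+k\beta^{60})/b\le2k\beta^{60}/b$. ∎

**Proof of Lemma 3.1.** We have $|b/b_i-i/R|\le1/b\le1/R$. So every point of $[0,1]$ is within $2/R=1/(4s^2)$ of some node $b/b_i$. For a polynomial of degree at most $s$, Markov's inequality gives $\max_{[0,1]}|\pi'|\le2s^2\max_{[0,1]}|\pi|$. Hence
$$|\pi(0)|\le\max_{[0,1]}|\pi|\le2\max_i|\pi(b/b_i)|.$$
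The linear functional $(\pi(b/b_i))_i\mapsto\pi(0)$ thus has norm at most $2$ on a subspace of $\ell_\infty^R$. The Hahn–Banach theorem gives the weights, and rescaling the variable gives the statement. The weights can be computed by linear programming. ∎

**Proof of Theorem 3.3.** *Convergence.* For $a=1$ and without noise, both $|w_k-w(\lambda)|$ and $|v_k-v(w_k)|$ are at most $q^kB/(1-q)$. The maps $v(\cdot)$ and $J_2$ are $C$-Lipschitz, and $|w(\lambda)|$ and $|v(w)|$ are at most $B/(1-q)$. So (2) gives $|h_k(1)-\nabla f(\lambda)|\le Cq^k$.

*Analyticity.* Fix a unit vector $u$ and let $h=\langle u,h_k\rangle$. The noiseless case of Lemma A.2, with $w=w'=0$ and $a'=\eta_0$, gives
$$|h^{(j)}(a)|/j!\le\beta_0^6\eta_0^{-j}\qquad\text{for all }j\ge0,\ a\in[0,1].$$
The Taylor series at the points of $[0,1]$ therefore represent $h$ on that interval and agree on overlaps. They extend $h$ holomorphically to $\Omega=\{a\in\mathbb C:\operatorname{dist}(a,[0,1])<\eta_0/2\}$, with $|h|\le2\beta_0^6$.

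Let $\varphi$ be the conformal map from the unit disc onto $\Omega$ with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry it is real and increasing on $(-1,1)$. Put $r=\varphi^{-1}(1)\in(0,1)$. Since $\Omega$ lies in the disc of radius $2$, Schwarz's lemma gives $|\varphi(y)|\le2|y|$.

*Weights.* Let $y_j=ja_0r/(2K)$ and $a_j=\varphi(y_j)\in(0,a_0]$. Define
$$\Theta(y)=\prod_{j=1}^K\frac{y-y_j}{1-y_jy},\qquad\mu_j=\frac{\Theta(r)}{\Theta'(y_j)\,(r-y_j)} .$$
For $t<1$ close to $1$, the residue theorem gives
$$h(1)-\sum_j\mu_jh(a_j)=\frac{\Theta(r)}{2\pi i}\oint_{|y|=t}\frac{h(\varphi(y))}{\Theta(y)(y-r)}\,dy .$$
Each factor of $\Theta(r)$ lies in $(0,r]$, and $|\Theta|=1$ on the unit circle. Letting $t\to1$ bounds the modulus of the right side by $2\beta_0^6r^K/(1-r)$. The weights do not depend on $u$, so the bound also holds in norm.

Finally, $|\Theta(r)|/(r-y_j)\le1/(1-r)$, and
$$|\Theta'(y_j)|\ge\prod_{i\ne j}|y_i-y_j|=\Big(\frac{a_0r}{2K}\Big)^{K-1}(j-1)!\,(K-j)! .$$
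Using $K^{K-1}/(K-1)!\le e^K$, we obtain
$$\sum_j|\mu_j|\le\frac1{1-r}\Big(\frac{4K}{a_0r}\Big)^{K-1}\frac1{(K-1)!}\le\Big(\frac{4e}{r(1-r)\,a_0}\Big)^K .\qquad∎$$

### A.2 Proofs of Section 4

**Proof of Theorem 4.1.** *The first term.* Take $\hat\Phi=\langle\zeta,\lambda\rangle e_1$ with $\zeta\sim\mathcal N(\theta,I_m)$ and $|\theta|\le1$. Take $\hat E=\langle e_1,w\rangle+|\lambda|^2/2$. Both assumptions hold for $|\lambda|\le1$, and $\nabla f(0)=\theta$. Lemma B.3 shows that $n$ is at least an absolute constant times $m/\varepsilon^2$.

Let $D=\lfloor d/(k+1)\rfloor$. If $D<10^4m$, the second term of (6) is $O(m)$ and we are done. So assume $D\ge10^4m$. We show that if
$$n\le\frac D{44}\Big(\frac mD\Big)^{1/k},\tag{13}$$
then the worst-case mean square error is at least $q^{2k}/144>\varepsilon^2$. This suffices, because $d/(4k)\le D\le d$.

*The instances.* Write $w=(w^0,\dots,w^k)$ with blocks in $\mathbb R^D$. Any remaining coordinates are mapped to zero. Identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^D$, and let $\Pi$ be the projection onto them. Given orthogonal matrices $M_1,\dots,M_k$ and a vector $x\in\mathbb R^D$, set
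$$\hat\Phi(w,\lambda,\zeta)=\big(\lambda,\ qM_1g_1g_1^\top w^0,\ \dots,\ qM_kg_kg_k^\top w^{k-1}\big),\qquad\hat E=\langle x,w^k\rangle+\tfrac12|\lambda|^2,$$
where $g_1,\dots,g_k$ are independent $\mathcal N(0,I_D)$ vectors.

Call the instance admissible if $|x|\le3$. In that case, for $|\lambda|\le1$, we have $\|\partial_1\Phi\|=q$, $\|J_1\|\le4$ and $\|J_2\|\le2$. The marginals of $\hat J_1$ have $L^p$ norm at most $2p+3$, and all derivatives of the Jacobians in $w$ vanish. So both assumptions hold. With $M=M_k\cdots M_1$ we have $w^k(\lambda)=q^kM\lambda$, and hence
$$\nabla f(\lambda)=\lambda+q^k\,\Pi M^\top x .$$

*The prior.* Independently draw $\sigma$ uniformly from $\{\pm1\}^m$, each $M_i$ from the Haar measure, and $\mathsf z\sim\mathcal N(0,I_D/D)$. Put
$$y_0=\sigma/\sqrt m,\qquad y_i=M_iy_{i-1},\qquad x=y_k+\mathsf z .$$
Then $\nabla f(0)=q^k(y_0+\Pi M^\top\mathsf z)$. The $n$ sample maps are determined by $x$ and the collection $\mathcal S$ of all sampled pairs $(g_i,M_ig_i)$. We give the estimator $(\mathcal S,x)$.

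*Conditioning on the samples.* Let $P_i$ be the projection onto the span of the $n$ sampled vectors $g_i$. It is a uniformly random projection of rank $n$, and $\mathcal S$ determines $T_i=M_iP_i$. By invariance of the Haar measure, given $\mathcal S$ the matrices $M_i$ are independent, and each maps $\ker P_i$ onto $(\operatorname{ran}T_i)^\perp$ by a uniformly random isometry. Given $(\mathcal S,\sigma)$, the chain $(y_i)$ therefore has the law of
$$y_i=T_iy_{i-1}+|(I-P_i)y_{i-1}|\,o_i,\tag{14}$$
where the $o_i$ are independent uniform unit vectors in $(\operatorname{ran}T_i)^\perp$.

*A coupling.* Let $\sigma$ and $\sigma'$ differ in one coordinate. Run (14) from both, with the same $\mathcal S$ and the same $o_i$, and let $\Delta_i=y_i-y_i'$. All $y_i$ and $y_i'$ are unit vectors, and $|\Delta_0|^2=4/m$. The triples $(P_i,T_i,o_i)$ are independent across $i$, so $P_i$ is independent of $(y_{i-1},y'_{i-1})$.

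Condition on this pair and drop the indices. With $\alpha=|(I-P)y|$ and $\alpha'=|(I-P)y'|$,
$$|\Delta_i|^2=|P\Delta|^2+(\alpha-\alpha')^2,\qquad\mathbb E|P\Delta|^2=\frac nD|\Delta|^2 .$$
We always have $|\alpha-\alpha'|\le|\Delta|$. The event $|Py|^2>1/2$ has probability at most $2n/D$. Outside this event $\alpha\ge1/\sqrt2$, so
$$|\alpha-\alpha'|=\frac{\big||Py'|^2-|Py|^2\big|}{\alpha+\alpha'}\le2\sqrt2\,|P\Delta| .$$
Hence $\mathbb E|\Delta_i|^2\le11(n/D)\,\mathbb E|\Delta_{i-1}|^2$.

The total variation distance between $\mathcal N(y_k,I/D)$ and $\mathcal N(y_k',I/D)$ is at most $\sqrt D\,|\Delta_k|/2$. By convexity and (13), the laws of $(\mathcal S,x)$ under $\sigma$ and $\sigma'$ are at total variation distance at most
$$\sqrt{D/m}\ (11n/D)^{k/2}\le1/2 .$$

*Conclusion.* We finish as in Assouad's lemma. Let $\hat g$ be any estimator, and let $H$ be the fraction of coordinates in which its sign differs from that of $\sigma$. By the last bound, each sign is wrong with probability at least $1/4$. Thus $\mathbb EH\ge1/4$, which implies $\mathbb P(H\ge1/8)\ge1/7$. Also $|q^{-k}\hat g-y_0|^2\ge H$.

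By Markov's inequality, $|\Pi M^\top\mathsf z|>1/10$ has probability at most $100m/D\le1/100$. By Chebyshev's inequality, $|\mathsf z|>2$ has probability at most $1/100$. So with probability at least $1/7-1/50>1/9$, the instance is admissible and
$$|\hat g-\nabla f(0)|\ge q^k(8^{-1/2}-1/10)\ge q^k/4 .$$
Some admissible instance therefore has mean square error at least $q^{2k}/144$. ∎

**Proof of Proposition 4.2.** Let $\zeta\sim\mathcal N(\theta,I_d)$ with $|\theta|\le1$. For $\hat\Phi=\zeta$ and $\hat E=0$ we have $w(0)=\theta$. For $\theta\perp e_1$, $\hat\Phi=q\langle\zeta,w\rangle e_1$ and $\hat E=\langle e_1,w\rangle$ we have $v(w(0))=e_1+q\theta$. Both families satisfy the assumptions, and Lemma B.3 applies. ∎

**Proof of Theorem 4.3.** We use bumps with random signs, in the spirit of Nemirovski (2000) and Koltchinskii and Zhilova (2021). For large $d$ there are unit vectors $\theta_1,\dots,\theta_N$ at mutual distance at least $1$, with $\log N$ at least an absolute constant times $d$. Take a standard Gevrey cutoff $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$, $\chi=0$ on $[1/4,\infty)$ and $|\chi^{(l)}|\le C_\nu^{l+1}(l!)^{1+\nu}$, where $C_\nu\ge1$. For signs $\sigma_j$, let
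$$F(w)=\sum_j\sigma_j\,\chi(|w-\theta_j|^2).$$
The bumps are supported on balls of radius $1/2$ with disjoint interiors. By the chain rule,
$$\|\partial^lF(w)\|\le\sum_{i\le l/2}\frac{l!}{i!\,(l-2i)!}\sup|\chi^{(l-i)}|\le(2C_\nu)^{l+1}(l!)^{1+\nu}.$$
Take $\hat E=\lambda F(w)$ and $\hat\Phi=\zeta\sim\mathcal N(\theta_{j^*},I_d)$. For large $B$, Assumption B and the modified Assumption A hold at $\lambda=0$. The hypergradient is $\nabla f(0)=\sigma_{j^*}$.

Draw $j^*$ and $\sigma$ independently and uniformly, and reveal $\sigma$ to the estimator. Let $p_j$ be the posterior probability of $j^*=j$ given $\zeta_1,\dots,\zeta_n$. The mutual information between $j^*$ and these samples is at most $n/2$. Fano's inequality gives
$$\mathbb E\max_jp_j\le\frac{n/2+\log2}{\log N}\le\frac14$$
for $n\le c_0d$ and large $d$. The $p_j$ are independent of $\sigma$, so any estimator $\hat g$ satisfies
$$\mathbb E[\sigma_{j^*}\operatorname{sign}\hat g]\le\mathbb E\Big|\sum_j\sigma_jp_j\Big|\le\Big(\mathbb E\sum_jp_j^2\Big)^{1/2}\le\frac12 .$$
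The sign is thus wrong with probability at least $1/4$, and in that case the error is at least $1$. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 5.1.** Let $\lambda_{t+1}=P_\Lambda(\lambda_t-\hat\nabla f(\lambda_t)/L_f)$, where XSID is run on fresh samples with accuracy $\varepsilon/5$. Let $e_t=\hat\nabla f(\lambda_t)-\nabla f(\lambda_t)$ and $\delta_t=\lambda_{t+1}-\lambda_t$.

The projection satisfies $\langle\hat\nabla f(\lambda_t),\delta_t\rangle\le-L_f|\delta_t|^2$. By smoothness,
$$f(\lambda_{t+1})-f(\lambda_t)\le-\frac{L_f}2|\delta_t|^2+|e_t||\delta_t|\le-\frac{L_f}4|\delta_t|^2+\frac{|e_t|^2}{L_f}.$$
Since $P_\Lambda$ is nonexpansive, $|\mathcal G(\lambda_t)|\le L_f|\delta_t|+|e_t|$. Summing over $t<T$ gives
$$\frac1T\sum_{t<T}\mathbb E|\mathcal G(\lambda_t)|^2\le\frac{8L_f\Delta}T+10\Big(\frac\varepsilon5\Big)^2 .$$
Take $T=\lceil16L_f\Delta/\varepsilon^2\rceil$ and return a uniformly random iterate. Theorem 3.4 gives the number of samples.

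For the converse, take $\lambda_0=0$ and use the two families from the proof of Theorem 4.1. Both satisfy the assumptions on the unit ball, and both have $f(\lambda)=|\lambda|^2/2+\langle\nabla f(0),\lambda\rangle$. Moreover $|\nabla f(0)|\le1$. In the second family this follows from $3q^k\le36\varepsilon/q\le1$, which holds once $c_0\le1/36$. Therefore $L_f=\Delta=1$ are valid constants, and $\mathcal G(\lambda)=\lambda+\nabla f(0)$. So $-\hat\lambda$ estimates $\nabla f(0)$ with mean square error at most $\varepsilon^2$, and (6) applies. ∎

## B Standard Lemmas

**Lemma B.1.** *Let $p\ge2$, and let $X_1,\dots,X_b$ be i.i.d. vectors in $\mathbb R^d$ whose coordinates have $L^p$ norm at most $A$. Then $\|b^{-1}\sum_i(X_i-\mathbb EX_i)\|_p\le2A\sqrt{pd/b}$.*

*Proof.* Independent centered real variables satisfy $\|\sum_iY_i\|_p^2\le(p-1)\sum_i\|Y_i\|_p^2$ (Rio, 2009). So each coordinate of the centered average has $L^p$ norm at most $2A\sqrt{p/b}$. Apply the triangle inequality in $L^{p/2}$ to the sum of the squared coordinates. ∎

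**Lemma B.2 (Efron–Stein; Boucheron et al., 2013, Theorem 3.1).** *Let $Z$ be a square-integrable function of independent variables $X_1,\dots,X_b$. For each $i$, let $Z_i$ be a square-integrable function of the variables other than $X_i$. Then $\mathbb V[Z]\le\sum_i\mathbb E(Z-Z_i)^2$.*

**Lemma B.3 (Gaussian mean).** *There is an absolute constant $c_0>0$ such that every estimator based on $n\ge1$ samples from $\mathcal N(\theta,I_d)$ satisfies $\sup_{|\theta|\le1}\mathbb E|\hat\theta-\theta|^2\ge c_0\min\{1,d/n\}$.*

*Proof.* Apply Assouad's lemma (Tsybakov, 2009, Chapter 2) to the cube $\{\pm t\}^d$ with $t=\frac12\min\{d^{-1/2},n^{-1/2}\}$. The laws of the sample at adjacent vertices are at total variation distance at most $1/2$. ∎
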